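\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,fullpage,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\thet}{\vartheta}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\cp}{\mathcal{C}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\gap}{gap}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Neither weights nor redundant constraints\\ can straighten every central path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
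The exponential lower bound of Allamigeon, Gaubert and Vandame for interior point methods assumes that the complexity value of the barrier is fixed before the linear program. It says nothing about barriers tuned to the feasible set by large weights or by many redundant constraints. We ask whether such a tuning can always simplify the central paths of all objective functions at once, and we show that it cannot. We give an explicit polytope with $O(n)$ facets, and $O(n)$ objective functions, such that for every description of the polytope by linear inequalities, of any size and with any weights, one of these objectives requires $\Omega(2^n)$ iterations. The same holds for arbitrary positive combinations of self-concordant barriers of bounded complexity value, for hyperbolic barriers of any degree, and for any starting point. The proof uses only a scale-invariant bound on the growth of the Hessian. The number of objectives is optimal up to a constant factor. In particular, redundant constraints can straighten the central path of any single linear program.
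\end{abstract}

\section{Introduction}

Let $\Pcal\subset\R^D$ be a polytope with nonempty interior. An interior point method (IPM) for the linear program
\begin{equation}\label{eq:lp}
\text{Minimize}\enspace \inp{c}{x}\enspace\text{subject to}\enspace x\in\Pcal
\end{equation}
starts with the choice of a convex function $f$ on $\interior\Pcal$, the \emph{barrier}. The minimizers $\cp(\eta)$ of the functions $\eta\inp{c}{\cdot}+f$, for $\eta\geq0$, form the \emph{central path}. The method traces a polygonal curve close to this path, one segment per iteration. When $f$ is a self-concordant barrier with complexity value $\thet$, the theory of Nesterov and Nemirovskii~\cite{NN94,Ren01} bounds the number of iterations by a polynomial in $\thet$ and in the bitsize of the input. Allamigeon, Gaubert and Vandame~\cite{AGV22} showed that the bitsize cannot be removed from this bound. They built a linear program with $n$ variables and $2n$ constraints, whose coefficients are powers of a parameter $t$, on which every such barrier needs $2^n-1$ iterations once $t$ is large.

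In that result, $\thet$ is fixed first and $t$ is chosen afterwards. This leaves out the most elementary way to adapt a barrier to a polytope, which is to take
\begin{equation}\label{eq:weighted}
f(x)=-\sum_j w_j\log \ell_j(x)\,,
\end{equation}
where the inequalities $\ell_j(x)\geq0$ form some description of $\Pcal$, possibly very redundant, and the $w_j$ are positive weights. Both the number of terms and the ratios between weights may be huge compared with the coefficients of the original program. The central path is very sensitive to these choices. Deza, Nematollahi and Terlaky~\cite{DNT08} used repeated redundant constraints to bend it. It is natural to try to use them for the opposite purpose.

For a single linear program this works (Theorem~\ref{th:few} below), but the description then encodes an optimal solution. Since a barrier is attached to the feasible set and not to the objective, the meaningful question is the following.
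\begin{quote}
\emph{Does every polytope admit a description, with arbitrarily many inequalities and arbitrary weights, in which the central paths of all objective functions can be followed in a number of iterations polynomial in the number of facets?}
\end{quote}
Nothing is charged here for finding the description, or for computing with it.

\paragraph{Contributions.} We answer this question negatively, for a class of functions much larger than~\eqref{eq:weighted}. Given $\kappa\geq1$, we call a convex $C^2$ function $f\colon\interior\Pcal\to\R$ \emph{$\kappa$-sublogarithmic} if its Hessian $H$ satisfies
\begin{equation}\label{eq:sublog}
H\big(\alpha x+(1-\alpha)z\big)\preccurlyeq\frac{\kappa}{\alpha^2}\,H(x)
\qquad\text{for all } x\in\interior\Pcal,\ z\in\Pcal,\ 0<\alpha\leq1\,.
\end{equation}
Every $\thet$-self-concordant barrier has this property with $\kappa=(4\thet+1)^2$. Unlike $\thet$, however, the constant $\kappa$ does not grow when functions are added or multiplied by positive scalars. All the functions~\eqref{eq:weighted} satisfy~\eqref{eq:sublog} with $\kappa=1$. So do the log-determinant barriers of all linear matrix inequalities describing $\Pcal$, the hyperbolic barriers, and the entropic, quadratic and linear regularizers (Proposition~\ref{prop:examples}).

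Our polytope depends on an integer $n\geq5$ and a real number $t\geq2^{8n}$. Throughout the paper we set
\[
N\coloneqq2^n,\qquad T\coloneqq t^{N^2},\qquad d\coloneqq4n+3,\qquad \tau_k\coloneqq t^{2^{2n-k}}\quad(0\leq k\leq 2n)\,.
\]
Let $\Delta\coloneqq\{q\in\R_{\geq0}^d\colon |q|\leq1\}$, where $|\cdot|$ is the $\ell_1$-norm. For $q\in\Delta$ we put $q_0\coloneqq1-|q|$, so that $q_0,\dots,q_d$ are the barycentric coordinates of $q$. Given $p\in\Delta$, we name the entries of a multiple of $p$ as follows:
\[
(b_0,a_1,b_1,\dots,a_{2n},b_{2n},y,u)\coloneqq 2T^5p\,,\qquad a_0\coloneqq1\,,\qquad \zeta\coloneqq4T^5|p|-2T^2\,.
\]
We then consider the following system of linear inequalities on $\Delta\times\Delta$:
\begin{equation}\label{eq:S}\tag{$S(p,q)$}
\begin{gathered}
a_k\leq\tau_ka_{k-1}+\zeta\,,\quad a_k\leq\tau_kb_{k-1}+\zeta\,,\quad b_k\leq\frac{a_{k-1}+b_{k-1}}{2\tau_k}+\zeta\quad(1\leq k\leq2n)\,,\\
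y\leq t^2a_{2n}+\zeta\,,\quad y\leq t^2b_{2n}+\zeta\,,\quad y\leq1-q_i+\zeta\quad(0\leq i\leq d)\,,\quad\zeta\geq0\,.
\end{gathered}
\end{equation}
The polytope $\Pcal_n(t)$ is the set of $(p,q)\in\Delta\times\Delta$ that satisfy both $S(p,q)$ and $S(q,p)$. It has dimension $8n+6$ and is defined by $28n+22$ inequalities. Our $8n+8$ objectives are the affine functions
\begin{equation}\label{eq:G}
G_i(p,q)\coloneqq b_0+(1-q_i+\zeta-y)+T^2\zeta\qquad(0\leq i\leq d)
\end{equation}
and their mirror images $(p,q)\mapsto G_i(q,p)$.

\begin{theorem}\label{th:intro}
Let $f$ be any nonconstant $t$-sublogarithmic function on $\Pcal_n(t)$, for instance any barrier~\eqref{eq:weighted}. For at least one of the $8n+8$ objectives above, every method that follows the central path of $f$ within a multiplicative neighborhood of ratio $t$ needs at least $2^{n-5}$ iterations to bring the optimality gap down to $1/T^2$.
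\end{theorem}

The neighborhoods are defined in Section~\ref{subsec:neigh}, and Theorem~\ref{th:main} is the formal statement. A single polytope, say the one with $t=2^{8n}$, defeats all descriptions and all weights. The hard objective depends on $f$. Our second result shows that this dependence cannot be avoided.

\begin{theorem}\label{th:few}
Let $\Pcal\subset\R^D$ be a polytope with nonempty interior and $m$ facets. Fix $k$ nonzero objectives, where $1\leq k\leq D$, and an accuracy $\gamma>0$. There is a description of $\Pcal$ by linear inequalities such that, for its unweighted logarithmic barrier, each of the $k$ central paths can be followed down to gap $\gamma$ with at most $\binom mk$ segments, within a multiplicative neighborhood of ratio $2m$. If $k=1$, one segment suffices.
\end{theorem}

Thus each of the counterexamples of~\cite{ABGJ18,AGV22,KV26} becomes trivial after the addition of suitable redundant constraints. Moreover, when $m=O(n)$, the inequality $\binom mk\geq2^{n-5}$ forces $k=\Omega(n)$. The number of objectives in Theorem~\ref{th:intro} is therefore optimal up to a constant factor.

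The approach of~\cite{AGV22} rests on the fact that all central paths have the same log-limit, the tropical central path. This fails for unbounded weights, as Theorem~\ref{th:few} shows. We replace it by a dichotomy. The polytope $\Pcal_n(t)$ is a product of two simplices whose faces $\{p=0\}$ and $\{q=0\}$ have been shaved very thinly. In the thin layer along $\{p=0\}$, the entries of $p$ serve as auxiliary variables, and the minimum of $G_i$ over them is close to $(1-q_i)^2$ across exponentially many orders of magnitude. Following this parabola takes many segments. So it suffices that $f$ pull $q$ away from the $i$th vertex of $\Delta$ about as far as the current value of $G_i$ allows. Convexity provides a pull at some vertex of one of the two factors. The strongest such pull can be overcome only if $f$ is very steep across the corresponding thin layer. In that case~\eqref{eq:sublog} forces $f$ to have a logarithmic singularity along $\{p=0\}$ at all larger scales. This singularity pulls $p$ away from $0$, which is what the mirror objective $G_0(q,p)$ needs.

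\paragraph{Related work.} The first exponential lower bound with polynomially many constraints is due to Allamigeon, Benchimol, Gaubert and Joswig~\cite{ABGJ18}, for the logarithmic barrier. It was extended to self-concordant barriers in~\cite{AGV22} and, for short-step methods, by Zong, Lee and Yue~\cite{ZLY22}. Allamigeon, Dadush, Loho, Natura and V\'egh~\cite{ADLNV25} introduced the straight line complexity and compared all these central paths with a single ``max central path''. The resulting lower bounds deteriorate with $\log\thet$, see~\cite[Theorem~1.7]{ADLNV25}, and are void when $\thet$ is unrestricted. For bounded $\thet$, the bound of~\cite{AGV22} has a better exponent than ours in terms of the dimension.

The recursion on $a_k,b_k$ in~\eqref{eq:S} is a rescaled form of the one in~\cite{ABGJ18}. Kaul and V\'egh~\cite{KV26} analyze that recursion as an approximation of the square root, and our count of the segments near a parabola parallels theirs. The count in the proof of Theorem~\ref{th:few} is the max central path argument of~\cite{ADLNV25}. Estimates of the form~\eqref{eq:sublog} are classical tools for upper bounds~\cite{NN94,NT97,Gul97}. What is new here is the mirror construction, and the fact that~\eqref{eq:sublog} alone yields a lower bound.

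The closest result in spirit concerns the simplex method. Black~\cite{Bla24} built a polytope, a vertex and an objective for which every shadow path from that vertex is exponentially long. The case of a linear function $f$ in Theorem~\ref{th:intro} gives a statement of this kind for all starting vertices, at the price of several objectives (Remark~\ref{rem:consequences}).

Weighted central paths are behind several improvements of the weakly polynomial bounds~\cite{Mad13,LS14}. Our theorem does not cover weights that are chosen as a function of the objective, and by Theorem~\ref{th:few} no purely geometric lower bound can cover all such choices. Finally, strongly polynomial algorithms for linear programming have recently been announced; see~\cite{LTF26} and the work of OpenAI on which it builds. They rely on other principles than path following.

\paragraph{Outline.} Section~\ref{sec:sublog} collects examples and one property of sublogarithmic functions. Section~\ref{sec:parabola} proves the dichotomy under an abstract assumption on the polytope, and Section~\ref{sec:bound} turns it into a bound on the number of iterations. In Section~\ref{sec:application} we check the assumption for $\Pcal_n(t)$. Theorem~\ref{th:few} is proved in the appendix.

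\paragraph{General notation.} The gradient and the Hessian of $f$ are $g$ and $H$, and $\norm{h}_x\coloneqq\inp{h}{H(x)h}^{1/2}$. This is only a seminorm, since $H(x)$ may be singular. The Loewner order is denoted by $\preccurlyeq$. The vertices of $\Delta$ are $e^0\coloneqq0$ and the canonical basis vectors $e^1,\dots,e^d$. Its barycenter is $e$, and $o\coloneqq(e,e)$.

\section{Sublogarithmic functions}\label{sec:sublog}

In this section, $\Pcal$ is any polytope with nonempty interior. A convex function on $\interior\Pcal$ is always extended to $\Pcal$ by taking its lower semicontinuous closure, with values in $\R\cup\{+\infty\}$. The extension is convex, and $f(z)\geq f(x)+\inp{g(x)}{z-x}$ for all $x\in\interior\Pcal$ and $z\in\Pcal$.

We use two facts on self-concordance. If $f$ is self-concordant with open domain $U$, then $x+h\in U$ whenever $x\in U$ and $\norm{h}_x<1$. If $f$ is moreover a $\thet$-self-concordant barrier, then $\norm{z-x}_x\leq4\thet+1$ for all $x,z\in U$ such that $\inp{g(x)}{z-x}\geq0$ \cite[Theorem~2.3.4]{Ren01}.

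\begin{proposition}\label{prop:examples}
The $\kappa$-sublogarithmic functions on $\Pcal$ form a convex cone, which contains:
\begin{enumerate}[label=(\roman*)]
\item the affine functions and the convex quadratic functions;
\item the functions $-\log\ell$ and $\ell\log\ell$, for every affine function $\ell$ that is positive on $\interior\Pcal$;
\item the functions $-\log\pi(A(x))$, where $\pi$ is a hyperbolic polynomial of any degree, positive on its open hyperbolicity cone, and $A$ is an affine map sending $\interior\Pcal$ into that cone;
\item the $\thet$-self-concordant barriers whose domain contains $\interior\Pcal$, provided that $(4\thet+1)^2\leq\kappa$.
\end{enumerate}
\end{proposition}

\begin{proof}
Condition~\eqref{eq:sublog} is linear in $f$, and it holds when $H$ is constant. This gives the first claim and~(i). Write $x'=\alpha x+(1-\alpha)z$. In~(ii), the Hessian is a fixed positive semidefinite matrix divided by $\ell^2$ or by $\ell$, and $\ell(x')\geq\alpha\ell(x)$.

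For~(iii), let $F=-\log\pi$. G\"uler~\cite{Gul97} proved that $v\mapsto-\inp{\nabla F(v)}{w}$ is convex on the open cone for each $w$ in the closed cone. Equivalently, $\nabla^2F$ is nonincreasing in the direction $w$. Hence $\nabla^2F(A(x'))\preccurlyeq\nabla^2F(\alpha A(x))=\alpha^{-2}\nabla^2F(A(x))$.

For~(iv), let $\norm{h}_x<1$. The points $x\pm h$ are in the domain, and $z$ is in its closure, so the points $x'\pm\alpha h$ are in the domain. One of the vectors $\pm\alpha h$ has a nonnegative inner product with $g(x')$. Therefore $\alpha\norm{h}_{x'}\leq4\thet+1$.
\end{proof}

Item~(iii) includes the log-determinant barriers. The next lemma explains the name of the class.

\begin{lemma}\label{lem:growth}
Let $f$ be $\kappa$-sublogarithmic, $x\in\interior\Pcal$, $z\in\Pcal$ and $0<\alpha\leq1$. Then $x'\coloneqq\alpha x+(1-\alpha)z$ satisfies
\[
f(x')\leq f(x)+\inp{g(x)}{x'-x}+\kappa\log(1/\alpha)\,\norm{z-x}_x^2\,.
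\]
\end{lemma}

\begin{proof}
The function $\phi(s)\coloneqq f(x+s(z-x))$ satisfies $\phi''(s)\leq\kappa\phi''(0)/(1-s)^2$ on $[0,1)$. The remainder in Taylor's formula is thus
\[
\int_0^{1-\alpha}(1-\alpha-s)\phi''(s)\,ds\leq\kappa\phi''(0)\int_0^{1-\alpha}\frac{ds}{1-s}=\kappa\phi''(0)\log(1/\alpha)\,.\qedhere
\]
\end{proof}

\section{A parabola in the central path}\label{sec:parabola}

We work with the four scales
\[
\eps\coloneqq t^{-N}\quad\gg\quad\rho\coloneqq T^{-2}\quad\gg\quad\delta\coloneqq T^{-3}\quad\gg\quad\theta\coloneqq T^{-10}\,.
\]
The numerical comparisons below follow from $T=\eps^{-N}$ and from
\begin{equation}\label{eq:numerics}
N\geq32\,,\qquad t\geq N\,,\qquad t\geq6(d+1)\,,\qquad t\geq32\log(1/\theta)\,,
\end{equation}
which hold because $n\geq5$ and $t\geq2^{8n}$. We isolate the properties of the polytope that the argument needs. They are in force until the end of the section.

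\begin{assumption}\label{ass}
The polytope $\Pcal\subset\Delta\times\Delta$ is invariant under $(p,q)\mapsto(q,p)$, and $G_0,\dots,G_d$ are affine functions. For all $0\leq i\leq d$:
\begin{enumerate}[label=(\roman*)]
\item\label{ass:i} $\Pcal$ contains every $(p,q)\in\Delta\times\Delta$ with $|p|\geq\delta$ and $|q|\geq\delta$;
\item\label{ass:ii} every $(p,q)\in\Pcal$ satisfies $t^{-5}(1-q_i)^2\leq G_i(p,q)\leq T^8$, and if $G_i(p,q)\leq1$ then $|p|\leq\delta$;
\item\label{ass:iii} if $q\in\Delta$ and $1/T\leq1-q_i\leq1/2$, there is $p$ such that $(p,q)\in\Pcal$ and $G_i(p,q)=(1-q_i)^2$.
\end{enumerate}
\end{assumption}

We fix a nonconstant $t$-sublogarithmic function $f$ on $\Pcal$. For $x=(p,q)$, let $\beta(x)\in\R^{2d+2}$ be the list of the barycentric coordinates of $p$ and $q$. Inequalities involving $\beta$ are meant entrywise.

\begin{lemma}\label{lem:compare}
Let $x\in\interior\Pcal$, $x'\in\Delta\times\Delta$ and $0<\alpha<1$. If $\beta(x')\geq\alpha\beta(x)+\delta$, then $x'\in\alpha x+(1-\alpha)\Pcal$ and $H(x')\preccurlyeq t\alpha^{-2}H(x)$.
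\end{lemma}

\begin{proof}
All the barycentric coordinates of $(x'-\alpha x)/(1-\alpha)$ are at least $\delta$. This point is therefore in $\Pcal$ by Assumption~\ref{ass}\ref{ass:i}, and~\eqref{eq:sublog} applies.
\end{proof}

We call a point \emph{deep} if it lies in $\theta o+(1-\theta)\Pcal$. Deep points are interior to $\Pcal$. By Lemma~\ref{lem:compare}, every $x\in\Delta\times\Delta$ with $\beta(x)\geq2\delta$ is deep.

Since $f$ has no normalization, we need a unit in which to measure it. Consider its restrictions $F_1\coloneqq f(\rho e,\cdot)$ and $F_2\coloneqq f(\cdot,\rho e)$, and the corners of the simplex
\[
\Delta_i\coloneqq\{q\in\interior\Delta\colon 1-q_i\leq1/t,\ |q|>\delta\}\,.
\]
Our unit is the strongest pull that $F_1$ or $F_2$ exerts away from a corner:
\begin{equation}\label{eq:W}
W\coloneqq\max_{j\in\{1,2\}}\ \max_{0\leq i\leq d}\ \Big(\inf_{\Delta_i}F_j-F_j(e)\Big)\,.
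\end{equation}
It is finite, because a convex function is bounded below on a bounded set. It controls $f$ globally.

\begin{lemma}\label{lem:W}
We have $W>0$, and
\begin{align}
\norm{h}_o^2&\leq2t^5W|h|^2&&\text{for all }h\in\R^{2d},\label{eq:hess-o}\\
f(z)-f(x)&\leq t^9W&&\text{for all }x\in\Pcal\text{ and all deep }z.\label{eq:osc}
\end{align}
\end{lemma}

\begin{proof}
Choose any points $q^i\in\Delta_i$ for $0\leq i\leq d$. Then $|q^i-e^i|\leq2/t$. The simplex $\Delta$ contains the $\ell_1$-ball of center $e$ and radius $1/(d+1)\geq3/t$. Comparing support functions, we see that the convex hull of the $q^i$ contains the ball of center $e$ and radius $1/t$. By convexity and~\eqref{eq:W},
\begin{equation}\label{eq:ball}
F_j(e+v)\leq F_j(e)+W\qquad\text{for } j\in\{1,2\}\text{ and }|v|\leq1/t\,.
\end{equation}
In particular $W\geq0$.

Lemma~\ref{lem:compare} with $\alpha=1/t$ gives $H(o)\preccurlyeq t^3H(x)$ for every $x\in\interior\Pcal$. Hence, for $|v|=1/t$,
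\[
2W\geq F_1(e+v)+F_1(e-v)-2F_1(e)=\int_{-1}^1(1-|s|)\norm{(0,v)}^2_{(\rho e,\,e+sv)}\,ds\geq t^{-3}\norm{(0,v)}_o^2\,.
\]
The function $F_2$ gives the same bound for $(v,0)$, and~\eqref{eq:hess-o} follows by the triangle inequality.

Let $r(x)\coloneqq f(x)-f(o)-\inp{g(o)}{x-o}$, which is nonnegative on $\Pcal$. The $\ell_1$-diameter of $\Pcal$ is at most $4$. So Lemma~\ref{lem:growth}, \eqref{eq:hess-o} and~\eqref{eq:numerics} show that $r(z)\leq32t^6\log(1/\theta)W\leq t^7W$ when $z$ is deep. As $(\rho e,e)$ is deep, \eqref{eq:ball} gives, for $|v|=1/t$,
\[
\inp{g(o)}{(0,v)}\leq F_1(e+v)-F_1(e)+r(\rho e,e)\leq2t^7W\,.
\]
The same holds for $(v,0)$, so $\inp{g(o)}{h}\leq2t^8W|h|$ for all $h$. For $x\in\Pcal$ and $z$ deep, we obtain
\[
f(z)-f(x)\leq\inp{g(o)}{z-x}+r(z)\leq8t^8W+t^7W\leq t^9W\,.
\]
Finally, if $W=0$, then $g(o)$ and $H(o)$ vanish. By~\eqref{eq:sublog}, $H$ then vanishes on $\interior\Pcal$, and $f$ is constant, which we excluded.
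\end{proof}

By Assumption~\ref{ass}, the largest value of $1-q_i$ on the set $\{G_i\leq5\sigma^2\}$ is about $\sigma$. We now show that, for one of the objectives, the minimizers of $f$ on these sets come close to that value over a long range of $\sigma$.

\begin{theorem}\label{th:parabola}
Up to exchanging the roles of $p$ and $q$, there are $i\in\{0,\dots,d\}$ and $K\in\{t,t^N\}$ with the following property. For all $\sigma\in[K^{-N},t^{-2}]$, every minimizer $(p,q)$ of $f$ over $\{x\in\Pcal\colon G_i(x)\leq5\sigma^2\}$ satisfies $1-q_i>K^{-5}\sigma$.
\end{theorem}

\begin{proof}
By symmetry, we may assume that the maximum in~\eqref{eq:W} is attained for $j=1$ and some index $i$. We measure the steepness of $f$ across the face $\{p=0\}$ at the point $x^*\coloneqq(\rho e,e)$, by setting
\[
V\coloneqq\rho^2\max_{|v|\leq1}\norm{(v,0)}_{x^*}^2\,.
\]

\medskip\noindent\emph{Case 1: $V\leq\eps^4W$.} We prove the statement for this index $i$ and $K=t$. Let $\eps\leq\sigma\leq t^{-2}$. Let $x=(p,q)\in\Pcal$ satisfy $G_i(x)\leq5\sigma^2$ and $1-q_i\leq\sigma$. It is enough to find $z\in\Pcal$ with $G_i(z)\leq5\sigma^2$ and $f(z)<f(x)$.

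Put $q'\coloneqq(1-\sigma)q+\sigma e$. Its barycentric coordinates are at least $\sigma/(d+1)$, and $\sigma/2\leq1-q'_i\leq2\sigma$. In particular $q'\in\Delta_i$. Let $p'$ be the point that Assumption~\ref{ass}\ref{ass:iii} associates with $q'$, and set
\[
\hat x\coloneqq(\rho e,q')\,,\qquad z\coloneqq\theta\hat x+(1-\theta)(p',q')\,.
\]
Then $G_i(z)\leq\theta T^8+4\sigma^2\leq5\sigma^2$. By Assumption~\ref{ass}\ref{ass:ii}, the first components of $x$, of $z$ and of $(p',q')$ have norm at most $\delta$.

We have $\beta(\hat x)\geq\frac\eps2\beta(x^*)+\delta$ and $|p'-\rho e|\leq2\rho$. Lemma~\ref{lem:compare} then yields
\[
\norm{(p'-\rho e,0)}_{\hat x}^2\leq4t\eps^{-2}\cdot4V\leq16t\eps^2W\,.
\]
Lemma~\ref{lem:growth} and~\eqref{eq:numerics} give $f(z)\leq f(\hat x)+\inp{g(\hat x)}{z-\hat x}+t^3\eps^2W$. Since $f(x)\geq f(\hat x)+\inp{g(\hat x)}{x-\hat x}$, we get
\begin{equation}\label{eq:case1}
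f(z)-f(x)\leq\inp{g(\hat x)}{z-x}+t^3\eps^2W\,.
\end{equation}
Write $z-x=(v,0)+(0,q'-q)$, where $|v|\leq2\delta$. We bound the two contributions separately. As $q'-q=\frac{\sigma}{1-\sigma}(e-q')$ and $q'\in\Delta_i$, the choice of $i$ gives
\[
\inp{g(\hat x)}{(0,q'-q)}\leq\frac{\sigma}{1-\sigma}\big(F_1(e)-F_1(q')\big)\leq-\eps W\,.
\]
If $|v'|\leq\rho/t$, the point $\hat x+(v',0)$ is deep, so $\inp{g(\hat x)}{(v',0)}\leq t^9W$ by convexity and~\eqref{eq:osc}. By homogeneity,
\[
\inp{g(\hat x)}{(v,0)}\leq2t^{10}W\delta/\rho\leq\eps^2W\,.
\]
The right-hand side of~\eqref{eq:case1} is thus at most $-\eps W+(t^3+1)\eps^2W$, which is negative.

\medskip\noindent\emph{Case 2: $V>\eps^4W$.} We prove the statement with $p$ and $q$ exchanged, for the index $0$ and $K=t^N$. So let $G(p,q)\coloneqq G_0(q,p)$ and $\mu\coloneqq\eps^5=K^{-5}$. Let $1/T\leq\sigma\leq t^{-2}$, and let $x=(p,q)$ minimize $f$ over $\{G\leq5\sigma^2\}$. Recall that $1-p_0=|p|$. We suppose that $|p|\leq\mu\sigma$ and derive a contradiction.

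The maximum defining $V$ is attained at a vertex of the $\ell_1$-ball, hence at some $e^l$ with $l\geq1$. By Assumption~\ref{ass}\ref{ass:iii} and symmetry, there is $q'$ such that $(\sigma e^l,q')\in\Pcal$ and $G(\sigma e^l,q')=\sigma^2$. The point
\[
z\coloneqq\theta o+(1-\theta)(\sigma e^l,q')
\]
is deep, and $G(z)\leq\theta T^8+\sigma^2\leq5\sigma^2$. We can write
\[
h\coloneqq z-x=(\sigma e^l,0)+(v,0)+(0,w)\,,\qquad|v|\leq2\theta+\mu\sigma\leq\sigma/4\,,\qquad|w|\leq2\delta\,,
\]
where the last bound comes from Assumption~\ref{ass}\ref{ass:ii}. Since $\beta(x^*)\geq\frac\rho2\beta(o)+\delta$, Lemma~\ref{lem:compare} and~\eqref{eq:hess-o} give
\[
\norm{(0,w)}_{x^*}^2\leq\frac{32t^6\delta^2W}{\rho^2}\leq\frac{32t^6\delta^2V}{\eps^4\rho^2}\leq\frac{\sigma^2V}{16\rho^2}\,.
\]
By the triangle inequality and the choice of $l$,
\begin{equation}\label{eq:h}
\norm{h}_{x^*}\geq\Big(\sigma-\frac\sigma4-\frac\sigma4\Big)\frac{\sqrt V}{\rho}=\frac{\sigma\sqrt V}{2\rho}\,.
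\end{equation}

We transfer this estimate to the segment $[x,z]$. Let $\mu\leq s\leq2\mu$. The point $x+sh$ is interior to $\Pcal$, and its first component has norm at most $5\mu\sigma$. Put $\alpha\coloneqq\rho/(t\mu\sigma)$, which is at most $1/t$. We claim that $\beta(x^*)\geq\alpha\beta(x+sh)+\delta$. For the coordinates $p_1,\dots,p_d$, this follows from $\rho/(d+1)\geq5\rho/t+\delta$. For the other ones, it follows from $1/(d+1)\geq1/t+\delta$. By Lemma~\ref{lem:compare} and~\eqref{eq:h}, the function $\phi(s)\coloneqq f(x+sh)$ satisfies
\[
\phi''(s)\geq\frac{\alpha^2}{t}\norm{h}_{x^*}^2\geq\frac{V}{4t^3\mu^2}\qquad\text{for }\mu\leq s\leq2\mu\,.
\]
The segment $[x,z]$ lies in $\{G\leq5\sigma^2\}$. Hence the convex function $\phi$ attains its minimum over $[0,1]$ at $0$, and so it is nondecreasing. It follows that $\phi'(2\mu)\geq V/(4t^3\mu)$, and
\[
f(z)-f(x)\geq\phi(1)-\phi(2\mu)\geq\frac{V}{8t^3\mu}>\frac{W}{8t^3\eps}>t^9W\,.
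\]
This contradicts~\eqref{eq:osc}.
\end{proof}

\section{A lower bound independent of the complexity value}\label{sec:bound}

We first specify the neighborhoods in which the iterates may move. We then count the segments needed to follow the parabola of Theorem~\ref{th:parabola}.

\subsection{Neighborhoods of the central path}\label{subsec:neigh}

Consider the program~\eqref{eq:lp} on an arbitrary polytope. We write $\gap(x)\coloneqq\inp{c}{x}-\min_{z\in\Pcal}\inp{c}{z}$, and we denote by $s(x)$ the vector of the slacks of $x$ in the facets of $\Pcal$. Let $\cp(\eta)$ be the set of minimizers of $f_\eta\coloneqq\eta\inp{c}{\cdot}+f$ over $\Pcal$. It is nonempty, and it is a single interior point when $f$ is a self-concordant barrier for $\Pcal$. The \emph{multiplicative neighborhood of ratio $R\geq1$} is
\[
\Mcal_R(\eta)\coloneqq\big\{x\in\Pcal\colon s(x)\geq s(\bar x)/R\ \text{ and }\ \gap(x)\leq R\gap(\bar x)\ \text{ for some }\bar x\in\cp(\eta)\big\}\,.
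\]
By Farkas' lemma, every affine function $\ell$ that is nonnegative on $\Pcal$ is a nonnegative combination of the slacks. So the first condition means that $\ell(x)\geq\ell(\bar x)/R$ for all such $\ell$. For the same reason, $\Mcal_R(\eta)$ contains all the points with $s(\bar x)/R\leq s(x)\leq Rs(\bar x)$. These are the neighborhoods of~\cite{AGV22}, written in slack coordinates. The definition also includes the one-sided primal neighborhoods of~\cite[Theorem~1.7]{ADLNV25}.

We say that a polygonal curve \emph{follows the central path with ratio $R$ down to gap $\gamma$} if it is contained in $\bigcup_{\eta\geq0}\Mcal_R(\eta)$, starts in $\Mcal_R(0)$, and ends at a point of gap at most $\gamma$.

The next lemma, a variant of a proposition of~\cite{AGV22}, shows that the usual proximity measures lead to a ratio that does not depend on the complexity value.

\begin{lemma}\label{lem:neigh}
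Suppose that $f$ is self-concordant with domain $\interior\Pcal$. If $f_\eta(x)\leq\min f_\eta+M$, then $x\in\Mcal_R(\eta)$ with $R=\exp(M+1)$.
\end{lemma}

\begin{proof}
Let $\ell$ be affine and positive on $\interior\Pcal$. For every $z\in\interior\Pcal$, the unit ball of $\norm{\cdot}_z$ centered at $z$ is contained in $\Pcal$, so that $|\inp{\nabla\ell}{h}|\leq\ell(z)\norm{h}_z$ for all $h$. This says that $f_\eta+\log\ell$ is convex. Its gradient inequality at the minimizer $\bar x$ of $f_\eta$ gives, with $\lambda\coloneqq\ell(x)/\ell(\bar x)$,
\[
M\geq\lambda-1-\log\lambda\geq|\log\lambda|-1\,.
\]
We apply this to the slacks and to the gap.
\end{proof}

For instance, a Newton decrement at most $1/4$ implies $M\leq3/16$ \cite[Section~4.1]{AGV22}, so $R=4$ is enough. This applies to all barriers~\eqref{eq:weighted} with $w_j\geq1$. Neighborhoods whose ratio is allowed to grow without bound with the total weight are not covered by our results. Some bound on $R$ is necessary, since $\Mcal_R(0)$ exhausts $\interior\Pcal$ as $R\to\infty$ when $f$ is a barrier.

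\subsection{Counting the segments}

\begin{theorem}\label{th:count}
Suppose that Assumption~\ref{ass} holds, and let $f$ be a nonconstant $t$-sublogarithmic function on $\Pcal$. For one of the objectives $G_i(p,q)$ and $G_i(q,p)$, every polygonal curve that follows the central path with ratio $t$ down to gap $1/T^2$ has at least $N/32$ segments.
\end{theorem}

\begin{proof}
Take $i$ and $K$ from Theorem~\ref{th:parabola}, exchanging $p$ and $q$ if needed. Put $G\coloneqq G_i$ and $Y(p,q)\coloneqq1-q_i$. We have $t\leq K$ and $K^N\leq T$. By Assumption~\ref{ass},
\begin{equation}\label{eq:above}
Y^2\leq K^5G\quad\text{on }\Pcal\,,\qquad 0\leq\min_\Pcal G\leq T^{-2}\,.
\end{equation}
Let $x\in\Mcal_t(\eta)$, and let $\bar x\in\cp(\eta)$ be the associated point. The functions $G$ and $Y$ are affine and nonnegative on $\Pcal$, and $G-\gap$ is a nonnegative constant. Hence
\begin{equation}\label{eq:transfer}
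Y(x)\geq Y(\bar x)/t\,,\qquad G(\bar x)/t\leq G(x)\leq tG(\bar x)\,.
\end{equation}

Let $I\coloneqq[K^{2-2N},K^{-20}]$, and suppose that $G(x)\in I$. Then $\sigma\coloneqq\sqrt{G(\bar x)/5}$ belongs to $[K^{-N},t^{-2}]$. As $\eta\geq0$, the point $\bar x$ minimizes $f$ over $\{G\leq5\sigma^2\}$. Theorem~\ref{th:parabola} gives $G(\bar x)\leq5K^{10}Y(\bar x)^2$. With~\eqref{eq:transfer}, we conclude that
\begin{equation}\label{eq:below}
G(x)\leq K^{14}Y(x)^2\qquad\text{at every point $x$ of the curve such that }G(x)\in I\,.
\end{equation}

Next, we check that $G$ sweeps the whole of $I$ along the curve. Let $\bar x\in\cp(0)$. Either $G(\bar x)>5t^{-4}$, or Theorem~\ref{th:parabola} applies to $\bar x$ with $\sigma=t^{-2}$ and gives $Y(\bar x)\geq K^{-7}$. In both cases $G(\bar x)\geq K^{-19}$, by~\eqref{eq:above}. So $G\geq K^{-20}$ at the first point of the curve. At the last point, $G\leq2T^{-2}\leq K^{2-2N}$. We may therefore pass to a subcurve on which $G$ stays in $I$ and goes from the upper end of $I$ to the lower end.

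Consider a segment of this subcurve. Name its endpoints $x$ and $x'$ so that $G(x')=\lambda^2G(x)$ with $0<\lambda\leq1$. At the point $x''\coloneqq\lambda x+(1-\lambda)x'$, we have $G(x'')\geq\lambda G(x)$. By~\eqref{eq:above},
\[
Y(x'')\leq\lambda Y(x)+Y(x')\leq2\lambda\sqrt{K^5G(x)}\,.
\]
Now~\eqref{eq:below} gives $\lambda\leq4K^{19}\lambda^2$, whence $\lambda\geq K^{-20}$. So one segment divides $G$ by at most $K^{40}$, whereas the subcurve divides it by $K^{2N-22}$. The number of segments is at least $(2N-22)/40\geq N/32$.
\end{proof}

\section{Application to the polytope $\Pcal_n(t)$}\label{sec:application}

It remains to verify Assumption~\ref{ass}. We first study the recursion of~\cite{ABGJ18} that underlies~\eqref{eq:S}. Given $b_0\geq0$, let $\hat a_0\coloneqq1$, $\hat b_0\coloneqq b_0$, and
\[
\hat a_k\coloneqq\tau_k\min(\hat a_{k-1},\hat b_{k-1})\,,\qquad\hat b_k\coloneqq\frac{\hat a_{k-1}+\hat b_{k-1}}{2\tau_k}\qquad(1\leq k\leq2n)\,.
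\]
Note that $\tau_0=T$, $\tau_{k-1}=\tau_k^2$ and $\tau_{2n}=t$.

\begin{lemma}\label{lem:sqrt}
We have $\min(\hat a_{2n},\hat b_{2n})\leq\sqrt{b_0}$. If $T^{-2}\leq b_0\leq1$, then $\min(\hat a_{2n},\hat b_{2n})\geq\sqrt{b_0}/t^2$, and all the $\hat a_k$ and $\hat b_k$ are at most $T$.
\end{lemma}

\begin{proof}
The product $\hat a_k\hat b_k$ is the minimum of $\hat a_{k-1}$ and $\hat b_{k-1}$ times their average. It thus lies between $\frac12\hat a_{k-1}\hat b_{k-1}$ and $\hat a_{k-1}\hat b_{k-1}$. Therefore $2^{-k}b_0\leq\hat a_k\hat b_k\leq b_0$, which proves the first claim.

Suppose that $T^{-2}\leq b_0\leq1$. We show by induction that $\tau_k^{-2}\leq\hat b_k/\hat a_k\leq\tau_k^2$. This holds for $k=0$. If it holds for $k-1$, the average of $\hat a_{k-1}$ and $\hat b_{k-1}$ divided by their minimum lies in $[1,\tau_{k-1}^2]=[1,\tau_k^4]$, and $\hat b_k/\hat a_k$ is this quotient divided by $\tau_k^2$. Consequently $\max(\hat a_k,\hat b_k)^2\leq\tau_k^2b_0\leq T^2$, and $\min(\hat a_{2n},\hat b_{2n})^2\geq b_0/(N^2t^2)\geq b_0/t^4$.
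\end{proof}

\begin{proposition}\label{prop:ass}
The polytope $\Pcal_n(t)$ and the functions~\eqref{eq:G} satisfy Assumption~\ref{ass}.
\end{proposition}

\begin{proof}
The symmetry holds by construction.

\ref{ass:i} If $|p|\geq\delta$, then $\zeta\geq2T^5|p|$, so $\zeta$ is at least as large as every entry of $2T^5p$. All the other terms on the right-hand sides of~\eqref{eq:S} are nonnegative. Hence $S(p,q)$ holds for every $q\in\Delta$. Likewise, $|q|\geq\delta$ implies $S(q,p)$.

\ref{ass:ii} Let $(p,q)\in\Pcal_n(t)$. The three terms of~\eqref{eq:G} are nonnegative. From $b_0\leq2T^5$ and $\zeta\leq4T^5$ we get $G_i\leq T^8$. If $G_i>1$, there is nothing more to prove. Suppose that $G_i\leq1$. Then $\zeta\leq1$, so $|p|\leq\delta$. By induction on $k$, the system~\eqref{eq:S} implies that $a_k-\hat a_k$ and $b_k-\hat b_k$ are at most $k\tau_1\cdots\tau_k\,\zeta$. As $\tau_1\cdots\tau_{2n}\leq T$, Lemma~\ref{lem:sqrt} gives
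\[
y\leq t^2\big(\sqrt{b_0}+2nT\zeta\big)+\zeta\leq t^2\sqrt{b_0}+T^2\zeta\,.
\]
Therefore
\[
1-q_i\leq(1-q_i+\zeta-y)+y\leq G_i+t^2\sqrt{G_i}\leq2t^2\sqrt{G_i}\,,
\]
and $(1-q_i)^2\leq t^5G_i$.

\ref{ass:iii} Set $y\coloneqq1-q_i$, $b_0\coloneqq y^2$, $a_k\coloneqq\hat a_k$ and $b_k\coloneqq\hat b_k$. By Lemma~\ref{lem:sqrt}, these $d-1$ numbers have a sum at most $dT\leq T^2$. Choose $u\geq0$ so that the $d$ entries sum to $T^2$. This defines a point $p\in\Delta$ with $\zeta=0$ and $G_i(p,q)=(1-q_i)^2$. The inequalities on $a_k$ and $b_k$ hold by construction, and $y\leq t^2\min(a_{2n},b_{2n})$ by Lemma~\ref{lem:sqrt}. For $j\neq i$, we have $1-q_j\geq q_i\geq1/2\geq y$. So $S(p,q)$ holds. Finally, $|q|\geq1/T$ if $i=0$, and $|q|\geq1/2$ otherwise. Thus $S(q,p)$ holds by the proof of~\ref{ass:i}.
\end{proof}

Theorem~\ref{th:count} and Proposition~\ref{prop:ass} together give the formal version of Theorem~\ref{th:intro}.

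\begin{theorem}\label{th:main}
Let $n\geq5$ and $t\geq2^{8n}$, and let $f$ be a nonconstant $t$-sublogarithmic function on $\Pcal_n(t)$. For one of the $8n+8$ objectives $G_i(p,q)$ and $G_i(q,p)$, every polygonal curve that follows the central path of $f$ with ratio $t$ down to gap $1/T^2$ has at least $2^{n-5}$ segments.\qed
\end{theorem}

By Proposition~\ref{prop:examples}, the function $f$ may be any nonconstant positive combination, with any number of terms, of logarithmic barriers, hyperbolic barriers, self-concordant barriers with complexity value at most $(\sqrt t-1)/4$, and entropic, quadratic and affine functions.

\begin{remark}\label{rem:consequences}
The freedom to use affine functions has two further consequences.

First, let $f$ be a barrier as above, with positive definite Hessian, and let $x^0$ be any interior point. The central path of $f-\inp{g(x^0)}{\cdot}$ starts at $x^0$, and it is the trajectory of the affine scaling flow $\dot x=-H(x)^{-1}c$. So the lower bound persists for every warm start chosen before the objective.

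Second, let $f=\inp{w}{\cdot}$ with $w\neq0$. The edges of a shadow vertex path from $w$ to $c$ lie in the sets $\cp(\eta)$. So, for every auxiliary objective $w$, one of our $8n+8$ objectives forces at least $2^{n-5}$ pivots.
\end{remark}

\section{Conclusion}

The obstruction found in~\cite{AGV22} does not come from the complexity value. A bound on the growth of the Hessian suffices, provided that the objective is chosen after the barrier.

Three cases remain outside our argument. The exponent $2$ in~\eqref{eq:sublog} is essential to Lemma~\ref{lem:growth}, so inverse barriers $\sum_jw_j/\ell_j$ are not covered. Neither are weighted barriers on extended formulations, since minimizing over the additional variables need not preserve~\eqref{eq:sublog}. Finally, we obtain one hard objective per barrier. We do not know whether some polytope with few facets has a common hard objective for any polynomial number of barriers.

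\begin{thebibliography}{ADLNV25}

\bibitem[ABGJ18]{ABGJ18} X.~Allamigeon, P.~Benchimol, S.~Gaubert, and M.~Joswig. Log-barrier interior point methods are not strongly polynomial. \emph{SIAM J. Appl. Algebra Geom.}, 2(1):140--178, 2018.

\bibitem[ADLNV25]{ADLNV25} X.~Allamigeon, D.~Dadush, G.~Loho, B.~Natura, and L.~A. V\'egh. Interior point methods are not worse than simplex. \emph{SIAM J. Comput.}, 2025. arXiv:2206.08810.

\bibitem[AGV22]{AGV22} X.~Allamigeon, S.~Gaubert, and N.~Vandame. No self-concordant barrier interior point method is strongly polynomial. In \emph{Proc. STOC}, 2022. arXiv:2201.02186.

\bibitem[Bla24]{Bla24} A.~E. Black. Exponential lower bounds for many pivot rules for the simplex method. arXiv:2403.04886, 2024.

\bibitem[DNT08]{DNT08} A.~Deza, E.~Nematollahi, and T.~Terlaky. How good are interior point methods? Klee--Minty cubes tighten iteration-complexity bounds. \emph{Math. Program.}, 113(1):1--14, 2008.

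\bibitem[G\"ul97]{Gul97} O.~G\"uler. Hyperbolic polynomials and interior point methods for convex programming. \emph{Math. Oper. Res.}, 22(2):350--377, 1997.

\bibitem[KV26]{KV26} M.~Kaul and L.~A. V\'egh. Markov decision processes have exponential straight line complexity. arXiv:2612.34243, 2026.

\bibitem[LS14]{LS14} Y.~T. Lee and A.~Sidford. Path finding methods for linear programming. In \emph{Proc. FOCS}, 2014.

\bibitem[LTF26]{LTF26} Y.~Li, J.~Tang, and C.~Fang. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.

\bibitem[Mad13]{Mad13} A.~Madry. Navigating central path with electrical flows: from flows to matchings, and back. In \emph{Proc. FOCS}, 2013.

\bibitem[NN94]{NN94} Yu.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

\bibitem[NT97]{NT97} Yu.~Nesterov and M.~J. Todd. Self-scaled barriers and interior-point methods for convex programming. \emph{Math. Oper. Res.}, 22(1):1--42, 1997.

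\bibitem[Ren01]{Ren01} J.~Renegar. \emph{A Mathematical View of Interior-Point Methods in Convex Optimization}. SIAM, 2001.

\bibitem[ZLY22]{ZLY22} M.~Zong, Y.~T. Lee, and M.-C. Yue. Short-step methods are not strongly polynomial-time. arXiv:2201.02768, 2022.

\end{thebibliography}

\appendix

\section{Straightening a few central paths}

\begin{proof}[Proof of Theorem~\ref{th:few}]
Choose an affine subspace $E$ of dimension $k$ that contains an interior point of $\Pcal$ and an optimal vertex for each of the $k$ objectives. The section $\Pcal'\coloneqq\Pcal\cap E$ is a $k$-dimensional polytope with at most $m$ facets. It has $\nu\leq\binom mk$ vertices, and $\nu=2$ if $k=1$. Each objective has the same optimal value on $\Pcal'$ as on $\Pcal$, and is not constant on $\Pcal'$.

Write $E$ as the set of common zeros of affine functions $\ell_1,\dots,\ell_{D-k}$, scaled so that $|\ell_j|\leq1/2$ on $\Pcal$. To the $m$ facet inequalities $s_i\geq0$, add $J$ copies of each of the redundant inequalities $1\pm\ell_j\geq0$. The logarithmic barrier of this description is
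\[
-\sum_{i=1}^m\log s_i+J\psi\,,\qquad\text{where }\psi\coloneqq-\sum_j\log(1-\ell_j^2)\,.
\]
The function $\psi$ is continuous and nonnegative on $\Pcal$, and vanishes exactly on $\Pcal'$.

Fix one of the objectives $c$. Let $\cp_J$ be its central path for this barrier, and let $\cp_\infty$ be its central path for $-\sum_i\log s_i$ restricted to $E$. The gap decreases continuously to $0$ along $\cp_\infty$. Choose $\bar\eta>0$ with $\gap(\cp_\infty(\bar\eta))\leq\gamma$. Let $J\to\infty$ and $\eta_J\to\eta$. Comparing the penalized values of $\cp_J(\eta_J)$ and $\cp_\infty(\eta)$ shows that every limit point of $\cp_J(\eta_J)$ lies in $\Pcal'$ and minimizes $\eta\inp{c}{\cdot}-\sum_i\log s_i$ there. Hence $\cp_J\to\cp_\infty$ uniformly on $[0,\bar\eta]$. The slacks and the gap are bounded away from $0$ on $\cp_\infty([0,\bar\eta])$. So, for $J$ large enough,
\begin{equation}\label{eq:J}
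s(\cp_J(\eta))\leq2s(\cp_\infty(\eta))\,,\qquad\gap(\cp_\infty(\eta))\leq2\gap(\cp_J(\eta))\qquad(0\leq\eta\leq\bar\eta)\,.
\end{equation}
We take $J$ large enough for the $k$ objectives at once.

We now follow~\cite{ADLNV25}. Let $S_i(\lambda)\coloneqq\max\{s_i(z)\colon z\in\Pcal',\ \gap(z)=\lambda\}$. The graph of $S_i$ is the upper boundary of a planar projection of $\Pcal'$, so $S_i$ is affine between two consecutive values of the gap at vertices of $\Pcal'$. If $x=\cp_\infty(\eta)$ and $z\in\Pcal'$ have the same gap, the optimality condition at $x$ reads $\sum_is_i(z)/s_i(x)=m$. Therefore
\begin{equation}\label{eq:max}
s_i(x)\geq S_i(\gap(x))/m\qquad\text{for all }i\,.
\end{equation}
Consider the polygonal curve from $\cp_\infty(0)$ to $\cp_\infty(\bar\eta)$ whose intermediate breakpoints are the points of $\cp_\infty((0,\bar\eta))$ that have the same gap as some vertex of $\Pcal'$. The smallest and the largest gap on $\Pcal'$ are not attained on the central path, so this curve has at most $\nu-1$ segments. On each segment, both sides of~\eqref{eq:max} are affine, so~\eqref{eq:max} holds along the whole curve. Every point $x$ of the curve has the same gap as some $\cp_\infty(\eta)$ with $0\leq\eta\leq\bar\eta$, and then $s(x)\geq s(\cp_\infty(\eta))/m$. By~\eqref{eq:J}, $x$ belongs to the neighborhood $\Mcal_{2m}(\eta)$ of $\cp_J$.
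\end{proof}

\end{document}
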